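# Learning to target when spillovers propagate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive targeting when people respond to each other's outcomes, as in the linear-in-means model and in linear network games. Each of $d$ individuals reacts to at most $s$ peers, with total weight at most $\gamma<1$. An outcome can then depend on every treatment in the population, so bandit methods for sparse interference do not apply. For every fixed $s\ge2$ and $\gamma\in(0,1)$, we determine the minimax regret up to logarithmic factors, for all population sizes $d$ and horizons $T$.

With a known network there is a phase transition: regret of order $d\sqrt T$ is attainable if and only if $s\gamma^2\le1$. We also find the exact exponents above this threshold. With an unknown network, the minimax regret is $d\min\{T^{(\nu+2)/(\nu+3)},\sqrt{dT}\}$, where $\nu=\log s/\log(1/\gamma)$, and knowing all column support sizes does not improve it. The upper bounds need no identification condition and allow arbitrary correlation among individuals' shocks. They rest on a forecaster that predicts every individual's equilibrium outcome with polylogarithmic cumulative error.

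## 1 Introduction

A platform that sends a discount to one user may change the behavior of many others. The user buys, her friends see the purchase and follow, and their friends follow in turn. The value of treating her depends on how far this chain of reactions travels. Economists describe such reactions with the linear-in-means model (Manski, 1993; Bramoullé et al., 2009) and with network games. When the parameters are known, optimal targeting in these models is well understood (Ballester et al., 2006; Galeotti et al., 2020).

When the parameters are unknown, the platform has to learn by experimenting. Wang, Bastani, Bastani and Ren (2026) ask how knowledge of the network affects the cost of this learning. They assume that each outcome depends on at most $s$ *treatments*. For fixed $s$, they obtain regret $\tilde O(d\sqrt T)$ when the network or its column support sizes are known, and $\tilde O(dT^{2/3})$ otherwise.

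Their assumption is motivated by the fact that people listen to few others. If people react to their peers' *behavior*, however, having few peers does not make the treatment effects sparse. Shocks also travel through the network, so a regression on peers' outcomes is biased, and peer effects need not be identified at all. It is not clear a priori that the regret per person can be kept essentially independent of the population size. We show that it can, and we determine its order at each of the three levels of knowledge.

### 1.1 Our contributions

We consider mean outcomes that solve the equilibrium equation
$$\mu=G^*\mu+B^*a .$$
Here $a$ is the treatment vector, $B^*$ contains the effects of treatments, and $G^*$ contains the effects of peers' outcomes. Both matrices have $s$-sparse rows, and the rows of $G^*$ have $\ell_1$ norm at most $\gamma$. The mean model of Wang et al. (2026) is the case $G^*=0$. Our rates are expressed through
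$$\nu=\frac{\log s}{\log(1/\gamma)}\qquad\text{and, for }\nu>2,\qquad \alpha=\frac{\nu^2+\nu-2}{\nu^2+3\nu-2}\in\Big(\frac12,1\Big).$$
Note that $\nu\le2$ is equivalent to $s\gamma^2\le1$.

1. *A sharp threshold for known networks.* Regret $\tilde O(d\sqrt T)$ is attainable exactly when $s\gamma^2\le1$. Above the threshold, the optimal exponent of $T$ in large populations is $\alpha$. The guarantee below the threshold extends to nonlinear responses and to arbitrary constraints on treatments.

2. *Exact rates for unknown networks.* In large populations the optimal exponent is $(\nu+2)/(\nu+3)$. Column support sizes, which suffice for $\tilde O(d\sqrt T)$ regret when $G^*=0$, do not improve this rate for any $\gamma>0$.

3. *Prediction without identification.* Under any adaptive policy, we forecast each individual's mean outcome with cumulative squared error $O(\log^2(dT))$. This holds even though that outcome can depend on all $2ds$ parameters.

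| Network information | No propagation: upper bounds of Wang et al. | With propagation: minimax regret |
|---|---|---|
| Supports, $s\gamma^2\le1$ | $d\sqrt T$ | $d\sqrt T$ |
| Supports, $s\gamma^2>1$ | $d\sqrt T$ | $d\min\{T^{\alpha},\ d^{1/2-1/\nu}\sqrt T\}$ |
| Column support sizes | $d\sqrt T$ | $d\min\{T^{(\nu+2)/(\nu+3)},\ \sqrt{dT}\}$ |
| None | $dT^{2/3}$ | $d\min\{T^{(\nu+2)/(\nu+3)},\ \sqrt{dT}\}$ |

*Table 1: Regret for fixed $s$ and $\gamma$, up to logarithmic factors.*

**Prior work on online learning under network interference.** Like Wang et al. (2026), the papers of Agarwal et al. (2024), Jamshidi et al. (2025) and Gleich et al. (2026) assume that an outcome depends only on treatments in a neighborhood. In particular, the linear-in-means specification of Gleich et al. involves neighbors' treatments and not their outcomes. Jia et al. (2024) allow interference that decays with a known spatial distance, and they compete with policies that give everyone the same treatment. To our knowledge, minimax rates for individual targeting under unknown equilibrium peer effects were not previously available.

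### 1.2 Notations

We write $[d]=\{1,\dots,d\}$. The $i$-th row of a matrix $A$ is $A_i$, and $\mathbf 1$ is the all-ones vector. For positive definite $V$, let $\|z\|_V^2=z^\top Vz$. The letters $c$ and $C$ denote positive constants that depend only on $s$ and $\gamma$. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log(dT)$. A maximum over the empty set is zero.

## 2 Problem formulation

Fix integers $d,T,s\ge2$ and $\gamma\in(0,1)$, all known to the experimenter. In round $t$ she chooses $a_t\in\mathcal A=\{-1,1\}^d$, based on the past and possibly at random. She then observes
$$Y_t=\mu(a_t)+\epsilon_t,\qquad \mu(a)=G^*\mu(a)+B^*a. \tag{1}$$

**Assumption 1 (Stability).** For every $i$, $\|G^*_i\|_1\le\gamma$ and $\|B^*_i\|_1\le1-\gamma$.

**Assumption 2 (Row sparsity).** For every $i$, $\|G^*_i\|_0\le s$ and $\|B^*_i\|_0\le s$.

**Assumption 3 (Noise).** Given the past and $a_t$, each $\epsilon_{t,i}$ is centered and 1-subgaussian. Dependence across individuals is unrestricted.

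Thus $\mu(a)=X^*a$ with $X^*=(I-G^*)^{-1}B^*$. The rows of $X^*$ have $\ell_1$ norm at most one, but they may be fully dense. The structural model $Y_t=G^*Y_t+B^*a_t+\xi_t$ is the same as (1), with $\epsilon_t=(I-G^*)^{-1}\xi_t$. Passing between the two forms changes the subgaussian parameter only by a factor depending on $\gamma$.

The regret of a policy $\pi$ is
$$\mathsf{regret}(\pi)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\mathbf 1^\top\mu(a)-\mathbf 1^\top\mu(a_t)\Big).$$
The minimax regret is the infimum over policies of the largest expected regret under Assumptions 1–3. We consider three versions:

- $\mathcal R_{\rm supp}$, when the policy is told the supports of $G^*$ and $B^*$;
- $\mathcal R_{\rm deg}$, when it is told only their column support sizes;
- $\mathcal R_{\rm none}$, when it is told neither.

Clearly $\mathcal R_{\rm supp}\le\mathcal R_{\rm deg}\le\mathcal R_{\rm none}$.

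Some of our results hold in a *general model*. There, $\mathcal A$ is any nonempty subset of $\{-1,1\}^d$, for instance one defined by a budget, and
$$\mu_i(a)=\sigma_i\big(G_i^*\mu(a)+B_i^*a\big).$$
The known links $\sigma_i:[-1,1]\to[-1,1]$ satisfy $\kappa|x-y|\le|\sigma_i(x)-\sigma_i(y)|\le|x-y|$ for some $\kappa\in(0,1]$. By contraction, there is a unique equilibrium in $[-1,1]^d$. The choice $\sigma_i=\tanh$ gives a network version of the binary choice model of Brock and Durlauf (2001). Unless we mention the general model, $\sigma_i$ is the identity, $\kappa=1$ and $\mathcal A=\{-1,1\}^d$.

### 2.1 Additional related work

**Estimation of peer effects.** Bramoullé et al. (2009) give identification conditions for a known network, and de Paula et al. (2025) do so for an unknown network observed through panel data. Hayes and Levin (2024) show that identified peer effects can still be inestimable. Leung (2022) balances the decay of spillovers against the growth of neighborhoods in order to estimate average effects. A similar balance determines our regret exponents.

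**Causal bandits and online instrumental variables.** Varici et al. (2023) study linear structural equations on a known acyclic graph, with regret bounds that grow exponentially in its depth. Della Vecchia and Basu (2023) analyze online two-stage least squares with relevant instruments. Our networks may have cycles, and the treatments may be arbitrarily weak instruments.

**Tools.** Repeated regression on fitted endogenous variables goes back to the fix-point method of Wold (1965). We give an online version with a finite-sample guarantee, built from exponential weights (Cesa-Bianchi and Lugosi, 2006). Optimism and the conversion of forecasts into confidence sets follow Abbasi-Yadkori et al. (2011, 2012). Our lower bounds use the tension between informative and rewarding actions that Hao et al. (2020) exploit for sparse linear bandits.

## 3 Baseline: reduction to sparse interference

One could discard all effects that travel more than $k$ steps and apply the algorithms of Wang et al. (2026). The following rough calculation, which is not used later, indicates what this would give.

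Truncation leaves rows with about $s^k$ entries and creates a bias of order $\gamma^k$. Even if their bounds survived the bias and the correlated noise, the regret per person would be $\sqrt{s^kT}+\gamma^kT$ with known supports, and $(s^kT)^{2/3}+\gamma^kT$ without them. Optimizing $k$ gives
$$T^{(\nu+1)/(\nu+2)}\qquad\text{and}\qquad T^{(2\nu+2)/(2\nu+3)}.$$
Both are polynomially worse than Table 1, and the first never reaches $\sqrt T$. The reduction ignores that each person's dense row of effects is assembled from the rows of only $s$ peers.

## 4 Our proposal: leveraging the equilibrium structure

Our main result follows from Theorems 2, 4 and 5 below.

**Theorem 1 (Minimax regret).** *For all $d,T\ge2$,*
$$\mathcal R_{\rm supp}=\begin{cases}\tilde\Theta\big(d\sqrt T\big), & s\gamma^2\le1,\\[2pt] \tilde\Theta\big(d\min\{T^\alpha,\ d^{1/2-1/\nu}\sqrt T\}\big), & s\gamma^2>1,\end{cases}$$
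*and both $\mathcal R_{\rm deg}$ and $\mathcal R_{\rm none}$ are $\tilde\Theta\big(d\min\{T^{(\nu+2)/(\nu+3)},\ \sqrt{dT}\}\big)$.*

The threshold has a simple explanation. There can be $s^l$ people located $l$ steps upstream of an individual, and their influence is attenuated by $\gamma^l$. Finding the one who matters resembles a bandit problem with $s^l$ arms, which costs $\gamma^l\sqrt{s^lT}$. This cost grows with $l$ exactly when $s\gamma^2>1$. The condition has the same form as the Kesten–Stigum threshold for broadcasting on trees (Evans et al., 2000).

### 4.1 Regret lower bound

**Theorem 2.** *Let $d_0=d/\log d$. Then $\mathcal R_{\rm supp}\ge c\,d\sqrt T$ and*
$$\mathcal R_{\rm deg}\ge c\,d\min\big\{T^{(\nu+2)/(\nu+3)},\ \sqrt{d_0T}\big\}.$$
*If $s\gamma^2>1$, then also*
$$\mathcal R_{\rm supp}\ge c\,d\min\big\{T^{\alpha},\ d_0^{1/2-1/\nu}\sqrt T\big\}.$$

The proof is in Appendix A.1. In the hard instances, layers of people who average their peers' outcomes compute a Fourier transform of the treatments. One unknown Fourier coefficient reaches a celebrity with many followers. By Parseval's identity, no treatment vector can test many coefficients well at once. The followers inherit the celebrity's shock, so their outcomes add no information.

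All peer effects in these instances are nonnegative. Appendix A.1 also gives a version with independent structural shocks.

### 4.2 Forecasting the equilibrium

This subsection applies to the general model. Let $\mathcal W_i$ be the set of rows $w=(g,b)$ that satisfy Assumptions 1 and 2 and vanish wherever the true row $w_i^*=(G_i^*,B_i^*)$ is known to vanish. For $x\in[-1,1]^d$, write
$$F_{i,w}(x,a)=\sigma_i(gx+ba)\in[-1,1].$$

Let $\mathcal V_i\subset\mathcal W_i$ consist of the rows whose entries are multiples of $1/(2sT)$. Rounding toward zero maps each $w\in\mathcal W_i$ to a point of $\mathcal V_i$ within $\ell_1$ distance $1/T$. Moreover, $|\mathcal V_i|\le M:=(5sdT)^{2s}$. Set
$$K=\Big\lceil\frac{\log T}{\log(1/\gamma)}\Big\rceil,\qquad L=\log(8KdT^2M),\qquad \beta=\frac{13L}{(1-\gamma)^{3/2}}.$$

The forecaster has $K$ layers. Each layer regresses an individual's outcome on the previous layer's forecasts of other people. Once $a_t$ is chosen, put $f_t^0=0$ and, for $k=1,\dots,K$,
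$$f^k_{t,i}=\sum_{w\in\mathcal V_i}p^k_{t,i}(w)\,F_{i,w}(f_t^{k-1},a_t),\qquad p^k_{t,i}(w)\propto\exp\Big(-\frac1{8L}\sum_{\tau<t}\big(Y_{\tau,i}-F_{i,w}(f^{k-1}_\tau,a_\tau)\big)^2\Big), \tag{2}$$
where the weights $p^k_{t,i}$ sum to one. The final forecast is $\hat\mu_t=f_t^K$.

**Lemma 1 (Prediction without identification).** *In the general model, under any policy, with probability at least $1-1/(2T)$,*
$$\max_{i\in[d]}\ \sum_{t=1}^T\big(\hat\mu_{t,i}-\mu_i(a_t)\big)^2\le\beta^2 .$$

The regressors in (2) are fixed before $\epsilon_t$ is drawn, so they are exogenous. They are also inaccurate, but the true equation multiplies their error by at most $\gamma$. The error therefore contracts from one layer to the next. The proof is in Appendix B.1.

We keep the rows that are consistent with the forecasts:
$$\mathcal C_{t,i}=\Big\{w\in\mathcal W_i:\ \sum_{\tau<t}\big(F_{i,w}(\hat\mu_\tau,a_\tau)-\hat\mu_{\tau,i}\big)^2\le9\beta^2\Big\}.$$

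> **Algorithm 1: Equilibrium forecasting with optimism (EFO).**
> *Input:* horizon $T$, row sets $\mathcal W_i$, exploration length $n$.
> For $t=1,\dots,T$:
> 1. If $t\le n$, draw $a_t$ uniformly from $\{-1,1\}^d$.
> 2. If $t>n$, choose $a_t\in\mathcal A$ and rows $\tilde w_{t,i}\in\mathcal C_{t,i}$ to maximize $\mathbf 1^\top\tilde\mu_t$, where $\tilde\mu_t$ solves $\tilde\mu_{t,i}=F_{i,\tilde w_{t,i}}(\tilde\mu_t,a_t)$ for all $i$. If some $\mathcal C_{t,i}$ is empty, choose any action.
> 3. Compute the forecasts (2), play $a_t$ and observe $Y_t$.

### 4.3 Algorithm with full support knowledge

Let $\mathcal N_0(i)=\{i\}$, and let $\mathcal N_{l+1}(i)$ be the union of the supports of $G_j^*$ over $j\in\mathcal N_l(i)$. These are the people $l+1$ steps upstream of $i$. Put $Q=116\,s\beta^2\kappa^{-2}\log(1+T)$.

**Theorem 3 (Instance-dependent upper bound).** *In the general model with known supports, EFO with $n=0$ satisfies*
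$$\mathbb E[\mathsf{regret}]\le2d+\sqrt{QT}\,\sum_{i=1}^d\sum_{l\ge0}\gamma^l\sqrt{|\mathcal N_l(i)|}.$$

The regret is therefore $\tilde O(d\sqrt T/\kappa)$ whenever upstream neighborhoods grow at an exponential rate of at most $\gamma^{-2}$. This covers networks of polynomial growth for every $\gamma<1$, and all networks when $s\gamma^2\le1$. Above the threshold, an initial phase of random treatments helps.

**Theorem 4 (Worst-case upper bound).** *Suppose the supports are known.*

*(a) If $s\gamma^2\le1$, EFO with $n=0$ has expected regret $\tilde O(d\sqrt T)$.*

*(b) If $s\gamma^2>1$, its expected regret is $\tilde O(d^{3/2-1/\nu}\sqrt T)$ with $n=0$, and $\tilde O(dT^\alpha)$ with $n=\lceil T^\alpha\rceil$.*

### 4.4 Algorithm with partial or no support knowledge

By Theorem 2, the following guarantee is also optimal when column support sizes are known.

**Theorem 5.** *Without support information, the expected regret of EFO is $\tilde O(d^{3/2}\sqrt T)$ with $n=0$, and $\tilde O(dT^{(\nu+2)/(\nu+3)})$ with $n=\lceil T^{(\nu+2)/(\nu+3)}\rceil$. For fixed $s$ and $\gamma$, the second bound is also attained by an explore-then-commit variant that runs in polynomial time.*

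### 4.5 Algorithm with strong direct effects

In the hard instances, many people can be moved only through their peers. The dependence of the exponents on $\nu$ disappears when each treatment is a strong instrument for its recipient's outcome.

**Theorem 6.** *Suppose it is known that $G^*$ has zero diagonal and that $B^*$ is diagonal with $|B^*_{ii}|\ge b_0>0$. For every $s$ and $\gamma$, EFO with a suitable $n$ has expected regret $\tilde O(d\sqrt T)$ if the support of $G^*$ is known, and $\tilde O(dT^{2/3})$ otherwise. Here the constants also depend on $b_0$.*

Theorems 3–6 are proved in Appendices A.2–A.5.

## 5 Conclusion

When spillovers propagate, the cost of learning whom to treat depends on how fast neighborhoods grow relative to how fast influence decays. We have determined this cost at three levels of network knowledge. Targeting remains learnable in very large populations even when peer effects are not identified.

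**Limitations.** We have not optimized the constants in $s$ and $\gamma$. We do not know how to carry out Step 2 of EFO in polynomial time. The lower bounds beyond $d\sqrt T$ use an individual with many followers, whose shock propagates to them.

**Future directions.** It would be useful to know the rates when no individual is highly central, and to attain Theorem 4 with an efficient algorithm.

## A Proof of main theorems

### A.1 Proof of Theorem 2

**The bound $c\,d\sqrt T$.** This is the standard hypercube argument. Take $G^*=0$, independent standard normal noise, and a diagonal $B^*$ with entries $\pm b$, where $b=(1-\gamma)/(2\sqrt T)$. Two instances that differ in one sign have Kullback–Leibler divergence $2Tb^2\le1/2$, and hence total variation distance at most $1/2$. Under uniformly random signs, each $a_{t,i}$ is therefore wrong with probability at least $1/4$. Each mistake costs $2b$, so $\mathcal R_{\rm supp}\ge(1-\gamma)d\sqrt T/4$.

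The other two bounds come from one construction.

**Lemma 2.** *Let $1\le k\le\ell$ be integers, let $h\in\{0,\ell\}$, and let $\eta>0$. Suppose*
$$3(\ell+2)s^{\ell+1}\le d,\qquad \eta\le\gamma^k,\qquad \eta^2T\le s^\ell,\qquad s^{\ell-k}\gamma^h\eta\le1. \tag{3}$$
*Then $c\,\gamma^h\eta\,dT$ is a lower bound on $\mathcal R_{\rm deg}$ if $h=0$, and on $\mathcal R_{\rm supp}$ if $h=\ell$.*

*Proof.* Put $N=s^k$ and $P=s^\ell$. Label any $P$ individuals as *seeds* $(m,x)$, with group $m\in[P/N]$ and position $x\in\mathbb Z_s^k$. Only their treatments $a_{m,x}$ will matter. Let $D(a)$ be the number of seeds with treatment $-1$.

*Step 1: a network that computes Fourier coefficients.* Introduce *relays* $(m,j,y,\rho)$ for $0\le j\le k$, $y\in\mathbb Z_s^k$ and $\rho\in\mathbb Z_s$. They are wired as in the fast Fourier transform:
$$\mu_{m,0,y,\rho}=(1-\gamma)\cos(2\pi\rho/s)\,a_{m,y},\qquad \mu_{m,j,y,\rho}=\frac\gamma s\sum_{z\in\mathbb Z_s}\mu_{m,\,j-1,\,y[j\to z],\,\rho+zy_j}.$$
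Here $y[j\to z]$ is $y$ with its $j$-th coordinate replaced by $z$. These rows satisfy Assumptions 1 and 2. Induction on $j$ gives
$$\mu_{m,j,y,\rho}=(1-\gamma)\Big(\frac\gamma s\Big)^j\sum_{x_1,\dots,x_j}\cos\Big(\frac{2\pi}s\Big(\rho+\sum_{i\le j}x_iy_i\Big)\Big)\,a_{m,(x_1,\dots,x_j,y_{j+1},\dots,y_k)}.$$
The sum over $\rho$ vanishes, so the relays contribute nothing to the total reward.

For $\omega=(m,u)$, call the relay $(m,k,u,0)$ *output $\omega$*. Its mean is $(1-\gamma)\gamma^k\phi_\omega(a)$, where
$$\phi_\omega(a)=\frac1N\sum_x\cos\big(2\pi\langle u,x\rangle/s\big)\,a_{m,x}.$$
Let $\Omega=\{(m,u):u\ne0\}$, so that $|\Omega|\ge P/2$. For $\omega\in\Omega$,
$$\phi_\omega(\mathbf 1)=0,\qquad \phi_\omega(a)\le\frac{2D(a)}N,\qquad \max_a\phi_\omega(a)\ge\frac12,\qquad \sum_{\omega'\in\Omega}\phi_{\omega'}(a)^2\le\frac{4D(a)}N. \tag{4}$$
The first statement is orthogonality of characters, and it implies the second. For the third, match the signs of the cosines in group $m$, and note that $|\cos|\ge\cos^2$, whose average over $x$ is at least $1/2$. The fourth is Parseval's identity applied to $a-\mathbf 1$ in each group.

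*Step 2: the instances.* Add three further sets of individuals.

- A complete $s$-ary *tree* of depth $h$, whose root is the *celebrity*. If $h=\ell$, assign the $P$ outputs bijectively to the leaves. If $h=0$, assign all outputs to the root, which is then the only leaf.
- $\lfloor d/3\rfloor$ *followers*, each of whom puts weight $\gamma$ on the celebrity's outcome.
- For each seed, $q=\lfloor d/(3P)\rfloor$ *bystanders*, each of whom puts weight $\Delta/q$ on that seed's treatment.

Here
$$H_0=(1-\gamma)\gamma^{h+2}\eta\lfloor d/3\rfloor,\qquad \Delta=H_0/(8N).$$
The relays and the tree use at most $(\ell+2)s^{\ell+1}\le d/3$ individuals, so everyone fits. Since $q\ge d/(6P)$, condition (3) gives $\Delta/q\le(1-\gamma)\gamma^h\eta P/(4N)\le1-\gamma$.

In the null instance, all other weights are zero. In instance $\omega\in\Omega$, the leaf assigned to $\omega$ puts weight $\eta\gamma^{1-k}\le\gamma$ on output $\omega$. Each later vertex on the path from that leaf to the root puts weight $\gamma$ on its predecessor. The vertex $j$ steps along this path has mean $(1-\gamma)\gamma^{j+1}\eta\,\phi_\omega(a)$.

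Relative to the action $\mathbf 1$, the total reward of $a$ is therefore
$$-2\Delta D(a)\ \text{ under the null},\qquad -2\Delta D(a)+H\phi_\omega(a)\ \text{ under }\omega,$$
for some $H\ge H_0$.

In all instances, the non-followers receive independent standard normal noise. A follower's noise is $\gamma$ times the celebrity's noise, plus an independent $N(0,1-\gamma^2)$ variable. Assumption 3 holds.

*Step 3: regret.* Fix a policy and let $Z=\sum_tD(a_t)$. Under the null, its regret is $2\Delta Z$. Under $\omega$, by (4), changing only the seeds of one group can gain at least $H/2-2\Delta N\ge H/4$ over $\mathbf 1$. The action $a_t$ gains at most $2HD(a_t)/N$. So the regret under $\omega$ is at least $HT/8$ on the event $\{Z\le NT/16\}$.

If $\mathbb E_0Z\ge NT/64$, the expected regret under the null is at least $H_0T/256$. Suppose instead that $\mathbb E_0Z<NT/64$.

A follower's outcome equals $\gamma$ times the celebrity's outcome plus independent noise, in every instance. Hence only the path contributes to the divergence, and the chain rule gives
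$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)=\frac{(1-\gamma)^2\eta^2}2\sum_{j=0}^h\gamma^{2j+2}\ \mathbb E_0\sum_t\phi_\omega(a_t)^2\le\frac{\eta^2}2\,\mathbb E_0\sum_t\phi_\omega(a_t)^2.$$
Averaging over $\Omega$ and using (4) and (3), we find an $\omega$ with
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\omega)\le\frac{4\eta^2\,\mathbb E_0Z}{NP}\le\frac1{16}.$$
Markov's inequality gives $\mathbb P_0(Z\le NT/16)\ge3/4$, and Pinsker's inequality then gives $\mathbb P_\omega(Z\le NT/16)\ge1/2$. The expected regret under $\omega$ is at least $H_0T/16$. In both cases, some instance has expected regret at least $H_0T/256\ge c\,\gamma^h\eta\,dT$.

*Step 4: side information.* All instances share $B^*$. We perturb $G^*$ so that they also share the side information.

Suppose $h=\ell$. Every $G^*$ is nonnegative and is supported in one row-sparse pattern, made of the relay, output-to-leaf, tree and follower edges. Let $G'$ equal $\gamma/s$ on this pattern, and replace $G^*$ by $(1-\delta)G^*+\delta G'$. All supports now coincide.

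Suppose $h=0$. For each output whose column in $G^*$ is zero, let a separate bystander put weight $\delta$ on it. Every output now has column support size one, so all column support sizes coincide.

A policy thus receives the same information in all perturbed instances, for every small $\delta>0$. The noise is Gaussian with a fixed nonsingular covariance, so the policy's expected regret is continuous in $G^*$. Letting $\delta\to0$ proves the lemma. ∎

**Choice of parameters.** Let
$$\zeta=\frac{\nu+1}{\nu+3}\ \text{ for }h=0,\qquad \zeta=\frac{\nu(\nu+1)}{\nu^2+3\nu-2}\ \text{ for }h=\ell\text{ and }\nu>2.$$
In both cases $\zeta\le1$. Put $x_0=\min\{T^\zeta,\ d/(9s\log_2d)\}$. If $x_0<s$, the desired bound follows from the bound $c\,d\sqrt T$.

Otherwise, let $P=s^\ell$ be the largest power of $s$ not exceeding $x_0$. Let $\eta=\gamma\sqrt{P/T}\le\gamma$, and let $k$ be the largest integer in $[1,\ell]$ with $\gamma^k\ge\eta$. The first three conditions in (3) hold, the first because $\ell+2\le3\log_2d$.

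The fourth condition is immediate if $k=\ell$. If $k<\ell$, then $\gamma^{k+1}<\eta$. Since $\gamma^\nu=1/s$, this gives $s^{-k}<s\eta^\nu=(P/T)^{\nu/2}$. Therefore
$$s^{\ell-k}\gamma^h\eta\le P\gamma^h(P/T)^{(\nu+1)/2}\le1.$$
The last inequality is equivalent to $P\le T^\zeta$, because $\gamma^h$ equals $1$ or $P^{-1/\nu}$ in the two cases.

Lemma 2 now yields $\mathcal R_{\rm deg}\ge c\,d\sqrt{x_0T}$ in the first case, and $\mathcal R_{\rm supp}\ge c\,d\sqrt T\,x_0^{1/2-1/\nu}$ in the second. In the first case $\frac{1+\zeta}2=\frac{\nu+2}{\nu+3}$, and in the second $\frac12+\zeta\big(\frac12-\frac1\nu\big)=\alpha$. This proves Theorem 2. ∎

**Remark (independent structural shocks).** For $h=0$, remove the noise of the relays. Their outcomes are then the same function of $a_t$ in every instance, so the proof is unchanged. The shocks $\xi_t=(I-G^*)\epsilon_t$ now have independent coordinates.

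For $h=\ell$ and $s\ge3$, do the same and build the network with $s-1$ in place of $s$. Give the tree Gaussian noise with covariance $\gamma^{\mathrm{dist}(i,j)}$. In instance $\omega$, let every tree vertex other than the leaf of $\omega$ put weight $\gamma$ on its neighbor in the direction of that leaf. In the null instance, use any one of these orientations and no link to an output.

The structural shocks are again independent, and the common support pattern is $s$-sparse. Given the outcome of the leaf of $\omega$, the remaining outcomes have the same law under $\omega$ as under the null. Steps 3 and 4 therefore apply, with the shocks rescaled by a factor tending to one in Step 4. So for independent structural shocks, some of which may vanish, the bound on $\mathcal R_{\rm deg}$ holds as stated, and the bound on $\mathcal R_{\rm supp}$ holds with $s-1$ in place of $s$.

### A.2 Proof of Theorem 3

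For $w\in\mathcal W_i$, define its *residual at the true equilibrium* by
$$r_{i,w}(a)=F_{i,w}(\mu(a),a)-\mu_i(a)\in[-2,2].$$

**Lemma 3.** *On the event of Lemma 1, every $\mathcal C_{t,i}$ contains $w_i^*$ and its rounding. Moreover, every $w\in\mathcal C_{t,i}$ satisfies $\sum_{\tau<t}r_{i,w}(a_\tau)^2\le25\beta^2$.*

The proof is in Appendix B.2. We also use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). It states that if $z_t\in[-1,1]^p$ and $V_t=I+\sum_{\tau<t}z_\tau z_\tau^\top$, then
$$\sum_{t=1}^T\min\{1,\|z_t\|^2_{V_t^{-1}}\}\le2p\log(1+T). \tag{5}$$

In all the upper bounds we argue on an event of probability at least $1-1/T$. A round costs at most $2d$, so the complement adds at most $2d$ to the expected regret. The next two steps hold for any $n$, on the event of Lemma 1.

*Propagation of errors.* For $t>n$, write $\tilde w_{t,i}=(\tilde g_{t,i},\tilde b_{t,i})$, and set
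$$r_{t,i}=|r_{i,\tilde w_{t,i}}(a_t)|,\qquad e_{t,i}=|\tilde\mu_{t,i}-\mu_i(a_t)|.$$
The true rows are feasible in Step 2 of EFO, so the regret of round $t$ is at most $\sum_ie_{t,i}$. Since $\sigma_i$ is 1-Lipschitz,
$$e_{t,i}\le r_{t,i}+\sum_j|\tilde g_{t,ij}|\,e_{t,j}. \tag{6}$$
With known supports, the last sum is at most $\gamma\max_{j\in\mathcal N_1(i)}e_{t,j}$. Iterating gives
$$e_{t,i}\le\sum_{l\ge0}\gamma^l\max_{j\in\mathcal N_l(i)}r_{t,j}. \tag{7}$$

*Residuals of one row.* Fix $j$. Let $z_t$ be the restriction of $(\mu(a_t),a_t)$ to the at most $2s$ coordinates in the support of $w^*_j$, and restrict rows in the same way. Since $\mu_j(a)=F_{j,w_j^*}(\mu(a),a)$,
$$\kappa\,|(w-w_j^*)z_\tau|\le|r_{j,w}(a_\tau)|\le|(w-w_j^*)z_\tau|.$$
Lemma 3 then gives $\|\tilde w_{t,j}-w_j^*\|_{V_t}^2\le4+25\beta^2/\kappa^2\le29\beta^2/\kappa^2$. By Cauchy–Schwarz and $r_{t,j}\le2$,
$$r_{t,j}^2\le29\beta^2\kappa^{-2}\min\{1,\|z_t\|_{V_t^{-1}}^2\}.$$
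Now (5) gives $\sum_{t>n}r_{t,j}^2\le Q$. Consequently, for any set $\mathcal N$ of individuals,
$$\sum_{t>n}\max_{j\in\mathcal N}r_{t,j}\le\Big(T\sum_{j\in\mathcal N}\sum_{t>n}r_{t,j}^2\Big)^{1/2}\le\sqrt{QT|\mathcal N|}. \tag{8}$$
Take $n=0$, sum (7) over $t$ and $i$, and apply (8). ∎

### A.3 Proof of Theorem 4

We have $|\mathcal N_l(i)|\le\min\{s^l,d\}$. If $s\gamma^2\le1$, then
$$\sum_l\gamma^l\min\{s^{l/2},\sqrt d\}\le\sum_l\min\{1,\gamma^l\sqrt d\}\le C\log d,$$
and Theorem 3 gives part (a).

Suppose $s\gamma^2>1$. For all $A,D>0$,
$$\sum_{l\ge0}\gamma^l\min\{As^{l/2},D\}\le CA^{2/\nu}D^{1-2/\nu}. \tag{9}$$
To see this, let the real number $l_*$ solve $As^{l_*/2}=D$. The summand decays geometrically on both sides of $l_*$, and its value there is $D\gamma^{l_*}=D(A/D)^{2/\nu}$. Taking $A=1$ and $D=\sqrt d$ in Theorem 3 gives the first bound in (b).

For the second bound, we control the residuals at all actions. In the linear model, $r_{i,w}(a)=v_{i,w}\,a$ with the row vector
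$$v_{i,w}=(g-G^*_i)X^*+(b-B_i^*),\qquad\|v_{i,w}\|_1\le2.$$

**Lemma 4.** *Let $1\le n\le T$. With probability at least $1-1/T$, the event of Lemma 1 holds and, for all $t>n$, $i\in[d]$ and $w\in\mathcal C_{t,i}$,*
$$\|v_{i,w}\|_2\le10\beta/\sqrt n,\qquad\|v_{i,w}\|_1\le\varepsilon_n:=22\beta\sqrt s\;n^{-1/(\nu+2)}.$$

The proof is in Appendix B.3. On this event, $r_{t,j}\le\varepsilon_n$. By (7), (8) and (9),
$$\mathsf{regret}\le2dn+d\sum_l\gamma^l\min\{\sqrt{QTs^l},\,T\varepsilon_n\}\le2dn+Cd\,(QT)^{1/\nu}(T\varepsilon_n)^{1-2/\nu}.$$
For $n=\lceil T^\alpha\rceil$, the exponent of $T$ in the last term is
$$\frac{\nu-1}\nu-\frac{\alpha(\nu-2)}{\nu(\nu+2)}=\frac{\nu-1}{\nu}\Big(1-\frac{\nu-2}{\nu^2+3\nu-2}\Big)=\alpha.\qquad∎$$

### A.4 Proof of Theorem 5

Inequality (6) does not use the supports. It implies $\max_ie_{t,i}\le(1-\gamma)^{-1}\max_jr_{t,j}$, and so
$$\mathsf{regret}\le2dn+\frac d{1-\gamma}\sum_{t>n}\max_jr_{t,j}. \tag{10}$$

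For $n=0$, let $U_t=I+\sum_{\tau<t}a_\tau a_\tau^\top$. Lemma 3 gives $\|v_{j,w}\|_{U_t}^2\le29\beta^2$ for all $j$ and all $w\in\mathcal C_{t,j}$. Hence
$$\max_jr_{t,j}^2\le29\beta^2\min\{1,\|a_t\|^2_{U_t^{-1}}\}.$$
By (5) and Cauchy–Schwarz, the sum in (10) is at most $\beta\sqrt{58\,dT\log(1+T)}$. This proves the first bound.

For $n=\lceil T^{(\nu+2)/(\nu+3)}\rceil$, Lemma 4 bounds the sum in (10) by $T\varepsilon_n=\tilde O(T^{(\nu+2)/(\nu+3)})$. This proves the second bound.

For the explore-then-commit variant, stop after round $n$ and pick any rows in $\mathcal V_i\cap\mathcal C_{n+1,i}$ by enumeration. These sets are nonempty by Lemma 3. Form $\tilde X=(I-\tilde G)^{-1}\tilde B$ from these rows, and play the signs of its column sums from then on. The argument for (6) applies at every action, so
$$\|(\tilde X-X^*)a\|_\infty\le\varepsilon_n/(1-\gamma)\quad\text{for all }a.$$
Each later round thus costs at most $2d\varepsilon_n/(1-\gamma)$. The running time is polynomial in $d$, $T$, $K$ and $M$. ∎

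### A.5 Proof of Theorem 6

Now each $w=(g,b)\in\mathcal W_i$ has $g_i=0$, and $b$ is supported on coordinate $i$. Work on the event of Lemma 4, and fix $w\in\mathcal C_{t,i}$ with $t>n$. Since $B_i^*=(I-G^*)_iX^*$, we can write $v_{i,w}=uX^*$, where
$$u=g-G_i^*+\lambda\,(I-G^*)_i,\qquad\lambda=(b_i-B^*_{ii})/B_{ii}^*.$$
The vector $u$ is supported on a set $J$ with $|J|\le2s+1$, and $u_i=\lambda$.

Let $\Gamma=(I-G^*)^{-1}$. Since $v_{i,w}=u\Gamma B^*$,
$$\|u_J\Gamma_{JJ}\|_1\le\sqrt{2s+1}\,\|v_{i,w}\|_2/b_0.$$
By the Schur complement formula,
$$(\Gamma_{JJ})^{-1}=I-G^*_{JJ}-G^*_{JJ^c}(I-G^*_{J^cJ^c})^{-1}G^*_{J^cJ}.$$
The rows of this matrix have $\ell_1$ norm at most $1+\gamma+\gamma^2/(1-\gamma)=1/(1-\gamma)$. Lemma 4 therefore gives $\|u\|_1\le C\beta/(b_0\sqrt n)$. Furthermore,
$$\|v_{i,w}\|_1\le\|u\|_1,\qquad\|g-G_i^*\|_1\le\|u\|_1+2|\lambda|\le3\|u\|_1.$$

With unknown support, the first inequality and (10) give regret $\tilde O(dn+dT/\sqrt n)$. Take $n=\lceil T^{2/3}\rceil$.

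With known support, take $n=\lceil C\beta^2/b_0^2\rceil$, with $C$ large enough that $\|g-G^*_i\|_1\le(1-\gamma)/(2s)$. If this $n$ exceeds $T$, the claim is trivial. Let $\bar G_{ij}=|G^*_{ij}|+(1-\gamma)/(2s)$ on the support of $G^*$, and let $\bar G_{ij}=0$ elsewhere. Its row sums are at most $(1+\gamma)/2$.

By (6), $e_t\le(I-\bar G)^{-1}r_t$ coordinatewise. The matrix $(I-\bar G)^{-1}$ does not depend on $t$, and its entries are nonnegative and sum to at most $2d/(1-\gamma)$. Applying (8) to single individuals bounds the regret by $2dn+2d\sqrt{QT}/(1-\gamma)$. ∎

## B Proofs of supporting lemmas

### B.1 Proof of Lemma 1

Write $\mu_t=\mu(a_t)$, and let $\|\cdot\|$ denote the Euclidean norm of a sequence indexed by $t\in[T]$. Define
$$E_k=\max_i\|f^k_{\cdot,i}-\mu_{\cdot,i}\|,\qquad\text{so that }E_0\le\sqrt T.$$

Except with probability $2dTe^{-L}\le1/(4T)$, we have $|\epsilon_{t,i}|\le\sqrt{2L}$ for all $t$ and $i$. Since $L\ge18$, this implies $|Y_{t,i}-y|\le2\sqrt L$ for all $y\in[-1,1]$. The function $y\mapsto\exp(-(Y_{t,i}-y)^2/(8L))$ is then concave on $[-1,1]$.

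Fix $i$ and $k\ge1$. Abbreviate $f_t=f^k_{t,i}$. Let $\bar w$ be the rounding of $w_i^*$, and put $q_t=F_{i,\bar w}(f_t^{k-1},a_t)$. Then
$$|q_t-\mu_{t,i}|\le\sum_j|G^*_{ij}|\,|f_{t,j}^{k-1}-\mu_{t,j}|+\frac1T,$$
and Minkowski's inequality gives
$$\|q-\mu_{\cdot,i}\|\le\gamma E_{k-1}+1. \tag{11}$$

Let $W_t$ be the sum of the unnormalized weights in (2) after round $t$. By Jensen's inequality, $W_t/W_{t-1}\le\exp(-(Y_{t,i}-f_t)^2/(8L))$. Also $W_0\le M$, and $W_T$ is at least the weight of $\bar w$. Hence
$$\sum_t(Y_{t,i}-f_t)^2\le\sum_t(Y_{t,i}-q_t)^2+8L\log M.$$
Expanding the squares and using $\log M\le L$, we obtain
$$\|f-\mu_{\cdot,i}\|^2\le\|q-\mu_{\cdot,i}\|^2+8L^2+2\sum_t\epsilon_{t,i}(f_t-q_t).$$

The difference $f_t-q_t$ is determined by the past and $a_t$. Take $\lambda=(1-\gamma)/4$. By Assumption 3, the variable $\exp\big(\lambda\sum_t\epsilon_{t,i}(f_t-q_t)-\lambda^2\|f-q\|^2/2\big)$ has mean at most one. So, except with probability $e^{-L}$,
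$$2\sum_t\epsilon_{t,i}(f_t-q_t)\le\lambda\|f-q\|^2+\frac{2L}\lambda\le2\lambda\|f-\mu_{\cdot,i}\|^2+2\lambda\|q-\mu_{\cdot,i}\|^2+\frac{2L}\lambda.$$
A union bound over $i$ and $k$ costs $Kde^{-L}\le1/(4T)$. Rearranging,
$$\|f-\mu_{\cdot,i}\|^2\le\frac{3-\gamma}{1+\gamma}\,\|q-\mu_{\cdot,i}\|^2+\frac{32L^2}{1-\gamma}.$$

The factor $(3-\gamma)/(1+\gamma)$ is at most $3$. It is also at most $1/\gamma$, because $(1-\gamma)^2\ge0$. Taking square roots and using (11),
$$E_k\le\sqrt\gamma\,E_{k-1}+\sqrt3+\frac{\sqrt{32}\,L}{\sqrt{1-\gamma}}\le\sqrt\gamma\,E_{k-1}+\frac{6L}{\sqrt{1-\gamma}}.$$
Finally, $\gamma^{K/2}\sqrt T\le1$ and $1/(1-\sqrt\gamma)\le2/(1-\gamma)$. Therefore $E_K\le1+12L(1-\gamma)^{-3/2}\le\beta$. ∎

### B.2 Proof of Lemma 3

For $w=(g,b)\in\mathcal W_i$,
$$\big|F_{i,w}(\hat\mu_\tau,a_\tau)-\hat\mu_{\tau,i}-r_{i,w}(a_\tau)\big|\le\sum_j|g_j|\,|\hat\mu_{\tau,j}-\mu_{\tau,j}|+|\hat\mu_{\tau,i}-\mu_{\tau,i}|.$$
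By Lemma 1 and Minkowski's inequality, the right side has Euclidean norm at most $2\beta$ over $\tau<t$. So the residuals of any $w\in\mathcal C_{t,i}$ have norm at most $3\beta+2\beta=5\beta$.

Conversely, the residuals of $w_i^*$ vanish, and those of its rounding have norm at most $1\le\beta$. Both rows therefore belong to $\mathcal C_{t,i}$. ∎

### B.3 Proof of Lemma 4

*The $\ell_2$ bound.* Fix $i$ and $w'\in\mathcal V_i$, and put $v'=v_{i,w'}$. For $\tau\le n$, the variables $Z_\tau=(v'a_\tau)^2/4$ are independent, lie in $[0,1]$ and have mean $\|v'\|_2^2/4$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-Z_\tau}\le e^{-\mathbb EZ_\tau/2}$. By Markov's inequality, except with probability $e^{-L}$,
$$\sum_{\tau\le n}(v'a_\tau)^2\ge\frac n2\|v'\|_2^2-4L.$$
A union bound over $i$ and $w'$ costs $dMe^{-L}\le1/(2T)$.

Now let $w\in\mathcal C_{t,i}$ with $t>n$. Put $v=v_{i,w}$, and let $w'$ be the rounding of $w$. Then $\|v-v'\|_1\le1/T$, so Lemma 3 gives $\sum_{\tau\le n}(v'a_\tau)^2\le(5\beta+1)^2\le36\beta^2$. It follows that
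$$\|v'\|_2^2\le\frac{72\beta^2+8L}n\le\frac{81\beta^2}n,\qquad\text{and hence}\qquad\|v\|_2\le\frac{10\beta}{\sqrt n}.$$

*The $\ell_1$ bound.* For any integer $k\ge1$, iterating $X^*=B^*+G^*X^*$ gives
$$v=\Big[(b-B_i^*)+\sum_{l=0}^{k-2}(g-G_i^*)(G^*)^lB^*\Big]+(g-G_i^*)(G^*)^{k-1}X^*.$$
The bracket has at most $2(s+s^2+\dots+s^k)\le4s^k$ nonzero entries. The last term has $\ell_1$ norm at most $2\gamma^k$. Applying Cauchy–Schwarz on the support of the bracket,
$$\|v\|_1\le2s^{k/2}\|v\|_2+2\gamma^k.$$
Let $k$ be the smallest positive integer with $\gamma^k\le n^{-1/(\nu+2)}$. Then $s^{k-1}\le n^{\nu/(\nu+2)}$, and so
$$\|v\|_1\le(20\beta\sqrt s+2)\,n^{-1/(\nu+2)}\le\varepsilon_n.\qquad∎$$
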